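\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dy}{\mathbb{D}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\fine}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Ornstein's Isomorphism Theorem \\ Holds for Differential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The entropy rate of a finite-alphabet source is preserved by
  invertible stationary codes and it classifies Bernoulli sources. The
  differential entropy rate is not even preserved. We show that it
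  acquires both properties for a natural class of volume-preserving
  codes. Two real processes $X$ and $Y$ are called congruent if an
  invertible stationary code maps one to the other and the
  displacement $Y_0-X_0$ has finite Shannon entropy. We consider all
  ergodic processes with a finite differential entropy rate and an
  integer part of finite entropy. We prove that two of them are
  congruent if and only if they are isomorphic and their differential
  entropy rates are equal. For codes of memoryless sources, equality
  of the rates suffices. For example, every purely non-deterministic
  Gaussian process becomes uniform white noise after an invertible
  stationary change of finitely many binary digits of each sample.
  It follows that every process in the class is congruent to a
  finite-alphabet process plus independent uniform noise. It also
  follows that the only consistently estimable invariants of
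  congruence are continuous functions of the differential entropy
  rate.
\end{abstract}

\section{Introduction}
\label{secIntro}

Over a finite alphabet, the entropy rate of a stationary ergodic source
has both a statistical and a structural meaning. Statistically, it is
the quantity estimated by universal codes. Structurally, it governs
stationary coding:
\begin{itemize}
\item It is preserved by invertible stationary codes, called
  isomorphisms.
\item It decides which memoryless sources can be extracted from a
  given source \cite{Sinai} and how small an alphabet can carry that
  source \cite{Krieger}.
\item It is a complete invariant for memoryless sources and for their
  stationary codes, called B-processes \cite{Orn1,Orn3}.
\item Up to continuous functions, it is the only invariant that can be
  estimated consistently \cite{OW}.
\end{itemize}

D\k{e}bowski \cite{Deb} showed that the statistical meaning survives
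when the finite alphabet is replaced by a finite reference
measure. Building on \cite{FR}, he mixed universal measures over
quantization levels. The resulting NPD (non-parametric differential)
density estimates the differential entropy rate of every ergodic source
for which this rate is finite. He also asked whether the minimal
sufficient quantization level of a real process can be given a
reasonable meaning.

We ask whether the structural meaning survives as well. At first sight
it does not. The map $x\mapsto 2x$ is invertible and adds $\log 2$ to
the differential entropy rate $h_\lambda$, taken with respect to the
Lebesgue measure $\lambda$. Moreover, a process with finite $h_\lambda$
has infinite Kolmogorov-Sinai entropy, so all memoryless sources with
densities are isomorphic \cite{Orn2}. The point of view of \cite{Deb}
suggests the remedy. Bijections of finite sets preserve the counting
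measure automatically. On the real line, preservation of the reference
measure has to be demanded.

The simplest volume-preserving maps cut the space into pieces and
translate the pieces. Accordingly, we call real processes $X$ and $Y$
\emph{congruent} if there is an isomorphism between them for which
\begin{align}
  \label{Displacement}
  H(Y_0-X_0)<\infty,
\end{align}
where $H$ is the discrete Shannon entropy. For integer-valued processes
with finite marginal entropy, every isomorphism satisfies
(\ref{Displacement}). Let $\F$ be the class of stationary ergodic real
processes with finite $h_\lambda$ and $H(\floor{X_0})<\infty$. The last
condition holds whenever the variance is finite. Our main result,
Theorem \ref{theoMain}, says that for $X,Y\in\F$,
\begin{align}
  \label{Headline}
  X,Y \text{ are congruent}
  \iff
  X,Y \text{ are isomorphic and } h_\lambda(X)=h_\lambda(Y).
\end{align}
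The displacements can always be taken to be dyadic rationals. By
(\ref{Headline}), nothing is lost by allowing only translations: no
class of isomorphisms that preserves $h_\lambda$ can identify more
processes than congruence does.

The consequences are as follows.
\begin{itemize}
\item B-processes in $\F$ are classified by $h_\lambda$ alone. Thus
  standard Gaussian white noise is congruent to uniform white noise on
  an interval of length $\sqrt{2\pi e}$. The theorems of Sinai and
  Krieger also hold for $h_\lambda$.
\item Every process in $\F$ is congruent to a finite-alphabet process
  plus independent uniform white noise. So every source considered in
  \cite{Deb}, for a non-atomic reference measure on a standard Borel
  space, has a finite sufficient quantization level after
  recoding. The least such level is essentially determined by the
  entropy rate.
\item Every consistently estimable invariant of congruence is a
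  continuous function of $h_\lambda$. Thus the NPD density estimates
  all such invariants.
\end{itemize}

Let us name the closest earlier work. Asymptotic equipartition for
differential entropy was studied by Barron \cite{Barron} and by Hamdan,
Parry, and Thouvenot \cite{HPT}. We know of no earlier classification
theorem for this quantity. For single discrete random variables, the
infimum of $H(Y-X)$ over couplings is the entropy transport distance of
Tao \cite{Tao}, and our Lemma \ref{lemFlat} adapts his uniformization
theorem. A finite-entropy condition on a rearrangement of times, rather
than of values, defines Shannon orbit equivalence \cite{KerrLi}. Our
proof uses the category method of Burton and Rothstein \cite{BR,BKS}
within the relative theory of Thouvenot \cite{Thouvenot}. Austin's weak
Pinsker theorem \cite{Austin} takes us from B-processes to all ergodic
processes.

The new difficulty is that infinitely many digits have to be recoded
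at a finite total cost in entropy. Ornstein's distance $\bar d$ does
not control this cost, because a rare change of very many digits can
have a large entropy. We show that all digits below a given
quantization level can be made exactly uniform at once, at a cost that
depends only on their entropy deficit. This deficit tends to zero as
the level grows, for the same reason that the NPD density is universal.

The paper is organized as follows. Section \ref{secPrelim} fixes the
setting and states the results that we cite. Section \ref{secMain}
proves the classification. Section \ref{secAppl} derives the
finite-alphabet representation and the description of estimable
invariants. Section \ref{secExamples} treats general reference
measures, Gaussian processes, and the necessity of
(\ref{Displacement}). Section \ref{secConcl} lists open problems.

\section{Preliminaries}
\label{secPrelim}

In this section we define congruence, check that it preserves the
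differential entropy rate, and collect the theorems of ergodic theory
needed later.

\subsection{General setting}

Logarithms are natural. Processes $X=(X_i)_{i\in\mathbb{Z}}$ take
values in standard Borel spaces and are stationary unless said
otherwise. We write $X_{j:k}=(X_j,\dots,X_k)$ and
$X_{<i}=(X_j)_{j<i}$. Symbols $H$, $I$, and $\KL$ denote Shannon
entropy, mutual information, and Kullback-Leibler divergence. The
Shannon entropy of a variable that is not almost surely countably
valued is infinite.

A \emph{joining} of processes is a jointly stationary realization of
them. Given laws of $(A,B)$ and $(B,C)$ with the same marginal $B$, we
\emph{glue} them over $B$ by making $A$ and $C$ conditionally
independent given $B$. Gluing preserves invariance under the shift or
under its power.

A process $Y$ is a \emph{code} of $X$ if the two are jointly stationary
and $Y_0$ is almost surely a measurable function of $X$. Two processes
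are \emph{isomorphic} if they have a joining in which each is a code of
the other. A \emph{B-process} is a code of a memoryless, i.e.,
independent identically distributed, process. \emph{Uniform noise} is
the memoryless process with the uniform marginal on $[0,1)$.

\begin{definition}[congruence]
  Real processes $X$ and $Y$ are called congruent if they have a
  joining in which each is a code of the other and
  $H(Y_0-X_0)<\infty$. They are called dyadically congruent if, in
  addition, $Y_0-X_0$ is almost surely a dyadic rational.
\end{definition}
\noindent
\emph{Remark:} By gluing and subadditivity of entropy, both are
equivalence relations.

\medskip
We identify $[0,1)$ with the circle $\T=\mathbb{R}/\mathbb{Z}$. Let
$\Dy_l:=2^{-l}\mathbb{Z}/\mathbb{Z}$ and $\Dy:=\bigcup_l\Dy_l$. The
quantization of $x\in[0,1)$ at level $l$ and its rescaled remainder are
\begin{align}
  x^l:=2^{-l}\floor{2^lx},\qquad \fine{x}{l}:=2^l(x-x^l)\in[0,1).
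\end{align}
We apply these operations to processes coordinatewise. For countably
valued $W$ and $[0,1)$-valued $V$, convergence
$(W^{(m)},V^{(m)})\to(W,V)$ means that, for all $l$ and $n$, the
probability of each value of $(W,V^l)_{1:n}$ converges.

For a discrete variable $D$ in $\mathbb{R}$ or $\T$, we put
\begin{align}
  \cost(D):=H(D)+P(D\neq 0).
\end{align}
Clearly $\cost(D\pm D')\le\cost(D)+\cost(D')$.

\subsection{Entropy rates}

For a joining of $D$ and $A$ with $H(D_0)<\infty$, let
\begin{align}
  h(D|A):=\lim_{n\to\infty}\frac{H(D_{1:n}|A_{1:n})}{n}
  =\inf_{n\ge1}\frac{H(D_{1:n}|A_{1:n})}{n}.
\end{align}
We omit the condition if it is constant. If $D$ is a code of $A$ then
$h(D|A)=0$, because $H(D_{1:n}|A_{1:n})\le 2rH(D_0)+nH(D_0|A_{-r:r})$
and $H(D_0|A_{-r:r})\to0$. For finite-valued $\eta$ and $W$, the
Pinsker formula \cite{Glasner} gives
\begin{align}
  \label{PinskerFormula}
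  h(\eta|W)=h(W,\eta)-h(W)=\frac1n H(\eta_{1:n}|\eta_{<1},W)
  \quad\text{for all } n,
\end{align}
where the last condition contains the whole trajectory of $W$.

Let $X$ be real with $H(\floor{X_0})<\infty$ and let $W$ be
finite-valued. Denote by $p$ the conditional density of $X_{1:n}$ given
$W_{1:n}$ with respect to $\lambda^n$. We put
\begin{align}
  h_\lambda(X|W):=\lim_{n\to\infty}\frac{\E[-\log p(X_{1:n}|W_{1:n})]}{n}
  =\inf_{n\ge1}\frac{\E[-\log p(X_{1:n}|W_{1:n})]}{n}.
\end{align}
The numerator is taken to be $-\infty$ if there is no density. It is
subadditive and at most $nH(\floor{X_0})$. So if
$h_\lambda(X|W)>-\infty$ then all the densities exist and have
integrable logarithms. The class $\F$ consists of the ergodic real
processes with $H(\floor{X_0})<\infty$ and $h_\lambda(X)>-\infty$.

Part (a) of the next lemma is a conditional form of the last step in
the proof of \cite[Theorem 5]{Deb}. Part (d) is one half of a formula
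of Barron \cite{Barron}, also in a conditional form.

\begin{lemma}
  \label{lemQuant}
  Consider a joining of $W$, with values in a fixed finite set, and
  $V$, with values in $[0,1)$.
  \begin{enumerate}
  \item[(a)] $h(V^l|W)-l\log2$ decreases to $h_\lambda(V|W)$ as
    $l\to\infty$.
  \item[(b)] $h_\lambda(V|W)=h(V^l|W)-l\log2+h_\lambda(\fine{V}{l}|W,V^l)$.
  \item[(c)] The two rates on the right side of (b) are upper
    semicontinuous functions of the law of $(W,V)$.
  \item[(d)] If $h_\lambda(V|W)>-\infty$ then $V_0$ has a conditional
    density $f$ given $(W,V_{<0})$, and
    $\E\int f\log f\,d\lambda\le-h_\lambda(V|W)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By monotone convergence of divergence along a filtration,
  $H(V^l_{1:n}|W_{1:n})-nl\log2$ decreases to
  $\E[-\log p(V_{1:n}|W_{1:n})]$. Exchanging the infima over $l$ and
  $n$ gives (a). For (b), we apply (a) to both sides of the chain rule
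  \begin{align*}
    h(V^{l+j}|W)=h(V^l|W)+h((\fine{V}{l})^j|W,V^l)
  \end{align*}
  as $j\to\infty$. By (a), both rates in (c) are infima of continuous
  functions of the law. Finally, for $j\le l$, (a) and
  (\ref{PinskerFormula}) give
  \begin{align*}
    h_\lambda(V|W)\le H(V_0^l|V^l_{<0},W)-l\log2
    \le H(V_0^j|V^l_{<0},W)-j\log2.
  \end{align*}
  Let $l\to\infty$ and then $j\to\infty$. By martingale and monotone
  convergence, the right side tends to
  $-\E\KL(P(V_0\in\cdot\,|V_{<0},W)\,\|\,\lambda)$. This proves (d).
\end{proof}

\begin{lemma}
  \label{lemBalance}
  Consider a joining $(K,X,D)$ with $K$ finite-valued,
  $H(\floor{X_0})<\infty$, $h_\lambda(X|K)>-\infty$, and
  $H(D_0)<\infty$. Let $Y=X+D$, where the addition takes place in
  $\mathbb{R}$ or in $\T$. Then
  \begin{align}
    h_\lambda(X|K)+h(D|K,X)=h_\lambda(Y|K)+h(D|K,Y).
  \end{align}
\end{lemma}
\begin{proof}
  We have $H(\floor{Y_0})\le H(\floor{X_0})+H(D_0)+\log 2<\infty$.
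  Fix $n$ and drop the subscripts $1{:}n$. The triple $(K,X,D)$ has a
  density $p(k,x,d)$ with respect to the product of $\lambda^n$ and two
  counting measures. By translation invariance, $(K,Y,D)$ has the
  density $q(k,y,d)=p(k,y-d,d)$. Hence
  \begin{align*}
    p(X|K)\,p(D|K,X)=q(Y|K)\,q(D|K,Y)\quad\text{a.s.}
  \end{align*}
  Three of these factors have integrable logarithms, so the fourth
  does too. We take expected logarithms, divide by $-n$, and pass to
  the limit.
\end{proof}

\begin{proposition}
  \label{propInv}
  If $X\in\F$ is congruent to $Y$ then $Y\in\F$ and
  $h_\lambda(Y)=h_\lambda(X)$.
\end{proposition}
\begin{proof}
  Process $Y$ is ergodic as a code of $X$. Process $D=Y-X$ is a code
  of both $X$ and $Y$. So Lemma \ref{lemBalance} applies with a constant
  $K$ and $h(D|X)=h(D|Y)=0$.
\end{proof}

\subsection{Known theorems}

We use the following five theorems. In them, entropy means the
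Kolmogorov-Sinai entropy, which equals $h(K)$ for a finite-valued
process $K$.

\begin{theorem}[Sinai \cite{Sinai}]
  \label{theoSinai}
  Let $K$ be ergodic and $B$ memoryless, both finite-valued, with
  $H(B_0)\le h(K)$. Then some code of $K$ has the law of $B$.
\end{theorem}

\begin{theorem}[Ornstein \cite{Orn1,Orn2}]
  \label{theoOrn}
  Memoryless processes of equal entropy, finite or infinite, are
  isomorphic.
\end{theorem}

\begin{theorem}[Krieger \cite{Krieger}]
  \label{theoKrieger}
  An aperiodic ergodic process of entropy less than $\log M$ is
  isomorphic to a process over $M$ symbols.
\end{theorem}
\noindent
\emph{Remark:} A periodic ergodic process is finite-valued. So every
ergodic process of finite entropy is isomorphic to a finite-valued one.

\begin{theorem}[{Austin \cite[Theorem A]{Austin}}]
  \label{theoAustin}
  For every $\epsilon>0$, every ergodic process is isomorphic to a pair
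  $(A,B)$ of independent processes, where $B$ is memoryless and $A$ has
  entropy less than $\epsilon$.
\end{theorem}

\begin{theorem}[Ornstein and Weiss \cite{OW}]
  \label{theoOW}
  Let $J$ be a real function on the laws of finite-valued ergodic
  processes that takes equal values on isomorphic processes. Suppose
  that some functions $\hat J_n$ satisfy $\hat J_n(K_{1:n})\to J(K)$
  a.s.\ for every such process $K$. Then $J(K)$ is a continuous
  function of $h(K)$.
\end{theorem}

We also use the Shannon-McMillan theorem, Rokhlin's tower lemma
\cite{Glasner}, and Marton's inequality \cite{Marton}. The last one
says that a product measure $\nu$ on strings of length $n$ and any
measure $\nu'$ on these strings have a coupling in which the expected
number of disagreements is at most $\sqrt{n\KL(\nu'\|\nu)/2}$.

\section{Main results}
\label{secMain}

In this section we prove the classification. We first show that a
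small entropy deficit can be removed at a small cost. Hence a process
with nearly the right law and nearly the right rate can be corrected
cheaply. Next we approximate random displacements by deterministic ones
that lose little entropy. A category argument combines the two
steps. Until Theorem \ref{theoRelative} inclusive, sums and differences
are taken in $\T$ unless they are called real.

\subsection{Flattening}

Tao \cite[Theorem 4.1]{Tao} proved that a distribution on a finite
abelian group with entropy deficit $\epsilon$ can be transported to the
uniform one by a displacement of entropy $O(1+\epsilon)$. We follow his
idea of averaging over random translations. We need a bound that
vanishes with $\epsilon$, and we need one set of translations to serve
a whole random family of densities.

\begin{lemma}
  \label{lemFlat}
  There is a continuous increasing function
  $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$ and the following
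  property. Let $V\in\T$ have a conditional density $f$ given a random
  element $\omega$, with $\E\int f\log f\,d\lambda\le\epsilon$. Then
  $(\omega,V)$ can be coupled with a uniform $U\in\T$ that is
  independent of $\omega$, so that $U-V\in\Dy$ a.s.\ and
  $\cost(U-V)\le c(\epsilon)$.
\end{lemma}
\noindent
\emph{Remark:} The entropy of $U-V$ is not conditioned on $\omega$.
\begin{proof}
  Put $s:=f-1$ and $\tau:=\E\|s\|_1$. Pinsker's and Jensen's
  inequalities give $\tau\le\sqrt{2\epsilon}$. If $\tau=0$ we take
  $U=V$, so assume $\tau>0$. For $j\ge1$, let
  \begin{align*}
    M_j:=2^{2^j},\qquad r_j:=\E\int_{|s|>M_j}|s|\,d\lambda,
    \qquad e_j:=\sqrt{\tau/M_j}+2r_j>0.
  \end{align*}
  If $|s|>M_1=4$ then $f>5$. At such a point, the sum of $2^j$ over all
  $j$ with $M_j<|s|$ is at most $2\log_2f$, and
  $f\log f-f+1\ge\frac38f\log f$. Since $f\log f-f+1$ is non-negative
  everywhere, we obtain
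  \begin{align}
    \label{Tails}
    \sum_{j\ge1}2^jr_j\le\frac{2}{\log2}\,\E\int_{f>5}f\log f\,d\lambda
    \le 8\epsilon.
  \end{align}

  \emph{Step 1: Choice of translations.} For a list
  $t=(t_1,\dots,t_N)$ of $N=M_j^2$ points of $\T$, put
  $\Pi_tg(x):=N^{-1}\sum_ig(x-t_i)$. Write $s=s'+s''$, where $s'$ is
  $s\,\mathbf{1}\{|s|\le M_j\}$ minus its integral. Then
  $\|s'\|_2^2\le M_j\|s\|_1$ and $\E\|s''\|_1\le2r_j$. If the $t_i$ are
  independent and uniform then the mean of $\|\Pi_ts'\|_2^2$ over $t$
  is $\|s'\|_2^2/N$. Hence the mean of $\E\|\Pi_ts\|_1$ over $t$ is at
  most $e_j$.

  The function $t\mapsto\E\|\Pi_ts\|_1$ is continuous, by continuity of
  translation in $L^1$ and dominated convergence. So there is a
  non-random list $L_j$ of $M_j^2$ points of $\Dy$ whose averaging
  operator $\Pi_j$ satisfies $\E\|\Pi_js\|_1\le2e_j$.

  Put $s_0:=s$, $s_j:=\Pi_js_{j-1}$, and $m_j:=\frac12\E\|s_j\|_1$.
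  The operators $\Pi_j$ commute and contract $L^1$, so $m_j\le e_j$ for
  $j\ge1$. Using (\ref{Tails}) and $\sum_{j\ge1}2^jM_j^{-1/2}<3$, we
  get
  \begin{align}
    \label{Kappa}
    \sum_{j\ge0}2^jm_j\le\kappa:=\sqrt{\epsilon/2}+3(2\epsilon)^{1/4}+16\epsilon.
  \end{align}

  \emph{Step 2: Coupling.} We couple two random walks maximally, in the
  manner of \cite{Griffeath}. For a fixed $\omega$, define
  $a_0:=f$, $b_0:=1$, and
  \begin{align*}
    u_j:=\min(a_j,b_j),\qquad
    a_{j+1}:=\Pi_{j+1}(a_j-u_j),\qquad
    b_{j+1}:=\Pi_{j+1}(b_j-u_j).
  \end{align*}
  By induction, $a_j-b_j=s_j$. Thus $a_j-u_j$ and $b_j-u_j$ are the
  positive and the negative part of $s_j$, and each has integral
  $\frac12\|s_j\|_1$.

  The first walk starts at $V$ at stage $0$. If it is at $x$ at stage
  $j$, it stops with probability $u_j(x)/a_j(x)$. Otherwise it adds a
  uniformly chosen entry of $L_{j+1}$ and enters stage $j+1$. Given
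  $\omega$, it reaches stage $j$ with subprobability density $a_j$ and
  stops there with density $u_j$. Its stopping stage $J$ satisfies
  $P(J>j)=m_j$, so it is almost surely finite.

  The second walk starts at a uniform point $U$ independent of $\omega$
  and uses $b_j$ in place of $a_j$. It also stops at stage $j$ with
  density $u_j$. Hence the triple consisting of $\omega$, the stopping
  stage, and the stopping place has the same law for both walks. We
  glue the walks over this triple.

  Now $U-V$ is a sum over $i=1,\dots,J$ of differences of two entries
  of $L_i$. In particular, it lies in $\Dy$. By (\ref{Kappa}),
  \begin{align*}
    H(U-V|J)\le\sum_{i\ge1}P(J\ge i)\log M_i^4
    =8\log2\sum_{j\ge0}2^jm_j\le6\kappa.
  \end{align*}
  Also $P(U\ne V)\le m_0\le\kappa$ and $\E J\le\kappa$. The geometric
  law maximizes entropy for a given mean, so
  $H(J)\le(1+\kappa)\log(1+\kappa)-\kappa\log\kappa$. We define
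  $c(\epsilon)$ as this bound plus $7\kappa$.
\end{proof}

\begin{lemma}
  \label{lemDither}
  Consider a joining of a finite-valued $W$ and a $\T$-valued $V$ with
  $\epsilon:=-h_\lambda(V|W)<\infty$. Then $(W,V)$ can be joined with a
  uniform noise $U$ that is independent of $W$, so that
  $U_0-V_0\in\Dy$ a.s.\ and $\cost(U_0-V_0)\le c(\epsilon)$.
\end{lemma}
\begin{proof}
  Let $\omega_i:=((W_{i+j})_{j\in\mathbb{Z}},(V_{i+j})_{j<0})$. By Lemma
  \ref{lemQuant}(d), Lemma \ref{lemFlat} applies to $(\omega_0,V_0)$.
  Its coupling can be realized as $U_0=\psi(\omega_0,V_0,A_0)$, where
  $\psi$ is measurable and $A$ is a uniform noise independent of
  $(W,V)$. Put $U_i:=\psi(\omega_i,V_i,A_i)$. Conditionally on
  $(W,V_{<i},A_{<i})$, the variable $U_i$ is uniform. This condition
  determines $W$ and $U_{<i}$. Hence $U$ is a uniform noise independent
  of $W$.
\end{proof}

\subsection{Correcting}

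From now on, $K$ is a finite-valued ergodic process with a fixed
law. We say that $Y$ is a \emph{B-process over $K$} if the law of
$(K,Y)$ can be realized with $Y$ being a code of $(K,B)$, where $B$ is
memoryless and independent of $K$. Then $(K,Y)$ is ergodic.

The next lemma is the relative finite determination of Thouvenot
\cite{Thouvenot}. We include a proof, since we need it for $B$ of
infinite entropy.

\begin{lemma}
  \label{lemFD}
  Let $\eta$ be a finite-valued B-process over $K$. Let $\eta^{(m)}$
  have the same alphabet, with $(K,\eta^{(m)})\to(K,\eta)$ and
  $h(\eta^{(m)}|K)\to h(\eta|K)$. Then there are joinings
  $(K,\eta^{(m)},\eta)$ of these pairs with
  $P(\eta^{(m)}_0\ne\eta_0)\to0$.
\end{lemma}
\begin{proof}
  Fix $\alpha>0$. There are an integer $r$, a finite quantization
  $\beta_i$ of $B_i$, and a function $g$ such that
  \begin{align}
    \label{Window}
    P\big(\eta_0\ne g(K_{-r:r},\beta_{-r:r})\big)\le\alpha.
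  \end{align}
  Choose $\delta>0$ with $(2r+1)\sqrt{\delta/2}\le\alpha$. Then choose
  $n\ge r/\alpha$ such that
  \begin{align}
    \label{Good}
    H(\zeta_{1:n}|K_{1:n})<n\,(h(\zeta|K)+\delta)
  \end{align}
  holds for $\zeta=\eta$. Call a stationary pair $(K,\zeta)$ good if it
  satisfies (\ref{Good}) and the law of $(K,\zeta)_{1:n}$ is within
  $\alpha$ of the law of $(K,\eta)_{1:n}$ in total variation. The pair
  $(K,\eta)$ is good, and so is $(K,\eta^{(m)})$ for large $m$. Let
  $\nu(\cdot|k)$ be the law of $\eta_{1:n}$ given $K_{1:n}=k$.

  Take a good pair and put $Z:=(K,\zeta_{<1})$. By
  (\ref{PinskerFormula}) and (\ref{Good}), we have
  $I(\zeta_{1:n};Z|K_{1:n})<n\delta$. Using a kernel that depends only
  on $(K,\zeta)_{1:n}$, draw strings $\eta'$ and $\beta'$ so that
  $(K_{1:n},\eta',\beta')$ has the law of $(K,\eta,\beta)_{1:n}$ and
  $P(\eta'\ne\zeta_{1:n})\le\alpha$. The string $\beta'$ is independent
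  of $K_{1:n}$, so data processing gives
  \begin{align*}
    I(\beta';Z)=I(\beta';Z|K_{1:n})<n\delta.
  \end{align*}

  We apply Marton's inequality conditionally on $Z$ and then Jensen's
  inequality. This yields a string $\beta''$ that is independent of
  $Z$, has the law of $\beta_{1:n}$, and differs from $\beta'$ in at
  most $n\sqrt{\delta/2}$ places on average. Draw $\eta''$ from the law
  of $\eta_{1:n}$ given $(K,\beta)_{1:n}=(K_{1:n},\beta'')$. Then the
  law of $\eta''$ given $Z$ is $\nu(\cdot|K_{1:n})$. Both
  $(\eta',\beta')$ and $(\eta'',\beta'')$ obey (\ref{Window}) at the
  positions $r<i\le n-r$. Therefore
  \begin{align*}
    \frac1n\sum_{i=1}^nP(\zeta_i\ne\eta''_i)
    \le\alpha+\frac{2r}{n}+2\alpha+(2r+1)\sqrt{\delta/2}\le6\alpha.
  \end{align*}

  Perform this construction in every block $jn+1,\dots,jn+n$, with
  independent auxiliary randomness, and concatenate the strings
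  $\eta''$ into a sequence $\eta^*$. Conditionally on $K$, on the past
  of $\zeta$, and on the earlier auxiliary randomness, each block of
  $\eta^*$ has the law $\nu(\cdot|K_{jn+1:jn+n})$. So the blocks are
  conditionally independent given $K$, and the law of $(K,\eta^*)$ does
  not depend on the good pair.

  We glue the constructions for $\zeta=\eta^{(m)}$ and $\zeta=\eta$
  over $(K,\eta^*)$. The resulting law of $(K,\eta^{(m)},\eta)$ is
  invariant under the $n$th power of the shift. Its average over $n$
  consecutive shifts is a joining with
  $P(\eta_0^{(m)}\ne\eta_0)\le12\alpha$. Since $\alpha$ is arbitrary,
  the claim follows.
\end{proof}

We can now state the counterpart of this property for differential
entropy.

\begin{lemma}
  \label{lemCorrect}
  Let $Y$ be a $\T$-valued B-process over $K$ with
  $h_\lambda(Y|K)>-\infty$. Suppose that $(K,Y^{(m)})\to(K,Y)$ and
  $h_\lambda(Y^{(m)}|K)\to h_\lambda(Y|K)$. Then there are joinings
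  $(K,Y^{(m)},Y)$ of these pairs in which $Y_0-Y_0^{(m)}\in\Dy$ a.s.\
  for large $m$ and $\cost(Y_0-Y_0^{(m)})\to0$.
\end{lemma}
\begin{proof}
  Fix $l$. Put $\eta:=Y^l$ and $V:=\fine{Y}{l}$, and define
  $\eta^{(m)}$ and $V^{(m)}$ from $Y^{(m)}$ in the same way. By Lemma
  \ref{lemQuant}(b) and (c), $h_\lambda(Y|K)+l\log2$ is a sum of two
  upper semicontinuous terms, both finite at the limit. The sum
  converges along our sequence, so each term converges:
  \begin{align*}
    h(\eta^{(m)}|K)\to h(\eta|K),\qquad
    -h_\lambda(V^{(m)}|K,\eta^{(m)})\to\epsilon_l:=-h_\lambda(V|K,\eta).
  \end{align*}

  For large $m$, we have three joinings. Lemma \ref{lemDither} with
  $W=(K,\eta^{(m)})$ gives $(K,\eta^{(m)},V^{(m)},U)$. Lemma
  \ref{lemFD}, with an independent uniform noise appended, gives
  $(K,\eta^{(m)},\eta,U)$. Lemma \ref{lemDither} with $W=(K,\eta)$
  gives $(K,\eta,V,U)$. We glue the first two over $(K,\eta^{(m)},U)$,
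  and we glue the result with the third over $(K,\eta,U)$. In terms of
  real differences,
  \begin{align*}
    Y_0-Y_0^{(m)}=(\eta_0-\eta_0^{(m)})+2^{-l}(V_0-U_0)+2^{-l}(U_0-V_0^{(m)}).
  \end{align*}

  All three summands are dyadic. The first takes boundedly many values
  and vanishes with probability tending to $1$, so its cost tends to
  $0$. The real difference of two points of $[0,1)$ is determined by
  its residue modulo $1$ together with one more bit, and this bit is
  needed only if the residue is non-zero. So its cost is at most twice
  the cost of the residue. Hence
  \begin{align*}
    \limsup_{m\to\infty}\cost(Y_0-Y_0^{(m)})\le4c(\epsilon_l).
  \end{align*}
  By Lemma \ref{lemQuant}(a) and (b), $\epsilon_l\to0$ as
  $l\to\infty$. It remains to let $l$ grow slowly enough with $m$.
\end{proof}

\subsection{Copying}

The next lemma is a form of Ornstein's copying argument. It is here
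that equality of the differential entropy rates is used.

\begin{lemma}
  \label{lemCopy}
  Consider a joining $(K,X,D)$ with $X_0\in\T$, $D_0\in\Dy$, and
  $H(D_0)<\infty$. Put $Y:=X+D$. Suppose that $(K,X)$ and $(K,Y)$ are
  ergodic and $h_\lambda(X|K)=h_\lambda(Y|K)>-\infty$. Then there are
  $\Dy_l$-valued codes $D^{(l)}$ of $(K,X)$ such that, as $l\to\infty$,
  \begin{gather*}
    (K,X,D^{(l)})\to(K,X,D),\qquad
    \limsup H(D_0^{(l)})\le H(D_0),\\
    h(D^{(l)}|K,X+D^{(l)})\to0.
  \end{gather*}
\end{lemma}
\begin{proof}
  Fix $l$ and put $\xi:=X^l$, $\eta:=Y^l$, and
  $\gamma_l:=|h(K,\xi)-h(K,\eta)|$. By Lemma \ref{lemQuant}(a) and the
  equality of the rates, $\gamma_l\to0$. In the first three steps we
  show that for every $\delta>0$ there is a $\Dy_l$-valued code
  $\tilde\eta$ of $(K,X)$ with the following properties:
  \begin{enumerate}
  \item[(i)] the laws of $(K,\xi,\tilde\eta)_{1:l}$ and
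    $(K,\xi,\eta)_{1:l}$ differ by less than $\delta$ in total
    variation;
  \item[(ii)] $h(\xi|K,\tilde\eta)<\gamma_l+\delta$.
  \end{enumerate}

  \emph{Step 1: A random block code.} Let $\pi(k,x,y)$ be the law of
  $(K,\xi,\eta)_{1:n}$, with marginals $p(k,x)$ and $q(k,y)$. For each
  pair $(k,x)$, draw a word $C(k,x)$ from $\pi(\cdot|k,x)$, or fix it
  arbitrarily if $p(k,x)=0$. The words are drawn independently of each
  other and of the processes. Put $\eta':=C(K_{1:n},\xi_{1:n})$. Then
  $(K_{1:n},\xi_{1:n},\eta')$ has the law $\pi$.

  For $\alpha>0$, call $(k,x)$ and $(k,y)$ typical if, respectively,
  \begin{align*}
    p(k,x)\ge e^{-n(h(K,\xi)+\alpha)},\qquad
    q(k,y)\le e^{-n(h(K,\eta)-\alpha)}.
  \end{align*}
  Let $G$ be the event that both $(K_{1:n},\xi_{1:n})$ and
  $(K_{1:n},\eta')$ are typical. By the Shannon-McMillan theorem,
  $P(G)\to1$ as $n\to\infty$. Let $N$ be the number of words $x'$ such
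  that $(K_{1:n},x')$ is typical and $C(K_{1:n},x')=\eta'$.
  Conditionally on a value $(k,x,y)$ of $(K_{1:n},\xi_{1:n},\eta')$
  belonging to $G$, the mean of $N$ is at most
  \begin{align*}
    1+\sum_{x':\,(k,x')\text{ typical}}\frac{\pi(k,x',y)}{p(k,x')}
    \le1+e^{n(h(K,\xi)+\alpha)}q(k,y)
    \le1+e^{n(\gamma_l+2\alpha)}.
  \end{align*}
  On $G$, the word $\xi_{1:n}$ is one of these $N$ candidates. By
  Jensen's inequality,
  \begin{align*}
    H(\xi_{1:n}|K_{1:n},\eta',C)
    \le\log2+(1-P(G))\,nl\log2+\log\big(1+e^{n(\gamma_l+2\alpha)}\big).
  \end{align*}
  Taking $\alpha<\delta/2$, we fix $n>l/\delta$ so large that the right
  side is less than $n(\gamma_l+\delta)$.

  \emph{Step 2: A random phase.} Let $\Phi_0$ be uniform on
  $\{0,\dots,n-1\}$ and independent of everything else. Put
  $\Phi_i:=(\Phi_0+i)\bmod n$ and $\Theta_i:=(C,\Phi_i)$. The process
  $\Theta$ is stationary, finite-valued, and independent of $(K,X)$.
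  Define $\hat\eta_i$ as the symbol number $\Phi_i+1$ of the word
  \begin{align}
    \label{Rule}
    C\big((K,\xi)_{i-\Phi_i:\,i-\Phi_i+n-1}\big).
  \end{align}
  The positions $1,\dots,l$ lie in a single block with probability at
  least $1-l/n$, so $\hat\eta$ satisfies (i). The whole process
  $\Theta$ is determined by the finite-valued variable $\Theta_0$, so
  conditioning on it does not change entropy rates. Summing over
  blocks, we get
  $h(\xi|K,\hat\eta)\le H(\xi_{1:n}|K_{1:n},\eta',C)/n$. Thus
  $\hat\eta$ satisfies (ii).

  \emph{Step 3: Removing the randomness.} The shift on the trajectories
  of $(K,X)$ is aperiodic and their law is non-atomic, since
  $X_{1:j}$ has a density for every $j$. Take a Rokhlin tower of height
  $R$ that covers probability at least $1-1/R$. Partition its base
  according to the value of $(K,\xi)_{0:R-1}$. Split each part further
  into sets indexed by words $\theta$, in proportions
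  $P(\Theta_{0:R-1}=\theta)$. Write the word $\theta$ along the column
  above each such set, and write a fixed symbol outside the tower. This
  defines a code $\tilde\Theta$ of $(K,X)$.

  Fix $j$. Conditionally on any of the lowest $R-j+1$ levels,
  $\tilde\Theta_{0:j-1}$ is independent of $(K,\xi)_{0:j-1}$ and has the
  law of $\Theta_{0:j-1}$. Hence
  $(K,\xi,\tilde\Theta)\to(K,\xi,\Theta)$ as $R\to\infty$. Define
  $\tilde\eta_i$ by rule (\ref{Rule}), with $\tilde\Theta_i$ in place
  of $(C,\Phi_i)$. The rule has a bounded window, so
  $(K,\xi,\tilde\eta)\to(K,\xi,\hat\eta)$. The conditional entropy rate
  is upper semicontinuous, being an infimum of continuous functions. So
  $\tilde\eta$ satisfies (i) and (ii) for large $R$.

  \emph{Step 4: The displacement.} Put $D^{(l)}:=\tilde\eta-\xi$,
  choosing $\delta\le1/l$ so small that (i) implies
  $H(D_0^{(l)})\le H(\eta_0-\xi_0)+1/l$. If $D_0\in\Dy_l$ then
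  $\eta_0-\xi_0=D_0$. Otherwise $\eta_0-\xi_0$ takes one of two values
  determined by $D_0$. Thus
  \begin{align*}
    H(\eta_0-\xi_0)\le H(D_0)+P(D_0\notin\Dy_l)\log2.
  \end{align*}
  Since $P(D_0\notin\Dy_l)\to0$, the first two assertions follow.
  Finally, $(X+D^{(l)})^l=\tilde\eta$. Hence
  $h(D^{(l)}|K,X+D^{(l)})\le h(\xi|K,\tilde\eta)<\gamma_l+1/l$.
\end{proof}

\subsection{Classification}

We first classify B-processes over a common $K$.

\begin{theorem}
  \label{theoRelative}
  Let $X$ and $Y$ be $\T$-valued B-processes over $K$ with
  $h_\lambda(X|K)=h_\lambda(Y|K)>-\infty$. Then there is a joining
  $(K,X,Y)$ of the two pairs in which $D:=Y-X$ is $\Dy$-valued,
  $H(D_0)<\infty$, and $D$ is a code both of $(K,X)$ and of $(K,Y)$.
\end{theorem}
\begin{proof}
  Represent points of $[0,1)$ by their binary digits, that is, as
  elements of the compact space $\Sigma:=\{0,1\}^{\mathbb{N}}$. Adding
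  an element of $\Dy_l$ acts only on the first $l$ digits. So the
  discrete group $\Dy$ acts on $\Sigma$ by homeomorphisms. Let
  $\mathcal{J}$ be the set of stationary laws of $(K,X,D)$, with
  $X_i\in\Sigma$ and $D_i\in\Dy$, such that $(K,X)$ and $(K,X+D)$ have
  the two prescribed laws. It is a closed subset of the Polish space of
  all laws with the weak topology. Weak convergence here coincides with
  the convergence defined in Section \ref{secPrelim}.

  By Lemma \ref{lemDither}, both $(K,X)$ and $(K,Y)$ can be joined at a
  finite cost with $(K,U)$, where $U$ is a uniform noise independent of
  $K$. Gluing over $(K,U)$ gives an element of $\mathcal{J}$ with
  $H(D_0)<b$ for some finite $b$. Let
  \begin{align*}
    \mathcal{J}_b:=\text{the closure of }
    \{\pi\in\mathcal{J}:H(D_0)<b\text{ under }\pi\}.
  \end{align*}
  This is a non-empty Polish space. Entropy is lower semicontinuous, so
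  $H(D_0)\le b$ on all of $\mathcal{J}_b$.

  Let $\mathcal{O}_j$ consist of those $\pi\in\mathcal{J}_b$ for which
  $\pi(D_0\ne g(K,X))<1/j$ for some function $g$ of finitely many
  symbols of $K$ and finitely many digits of $X$. Each event
  $\{D_0\ne g(K,X)\}$ is both open and closed, so $\mathcal{O}_j$ is
  open in $\mathcal{J}_b$.

  To see that $\mathcal{O}_j$ is dense, it suffices to approximate a
  law $\pi$ with $H(D_0)<b$. Take the codes $D^{(l)}$ of Lemma
  \ref{lemCopy} and put $Y^{(l)}:=X+D^{(l)}$. Then
  $(K,Y^{(l)})\to(K,Y)$. By Lemma \ref{lemBalance},
  \begin{align*}
    h_\lambda(Y^{(l)}|K)=h_\lambda(X|K)-h(D^{(l)}|K,Y^{(l)})
    \to h_\lambda(Y|K).
  \end{align*}
  So Lemma \ref{lemCorrect} gives joinings $(K,Y^{(l)},Y)$ with
  $\cost(Y_0-Y_0^{(l)})\to0$. Glue them with $(K,X,Y^{(l)})$ over
  $(K,Y^{(l)})$. Let $\pi_l$ be the resulting law of $(K,X,D')$, where
  \begin{align*}
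    D':=Y-X=D^{(l)}+(Y-Y^{(l)}).
  \end{align*}
  For large $l$, we have $\pi_l\in\mathcal{J}$ and $H(D_0')<b$. Since
  $P(D_0'\ne D_0^{(l)})\to0$, we also have $\pi_l\to\pi$. The variable
  $D_0^{(l)}$ is a function of $(K,X)$, so it is a limit in probability
  of functions $g$ as above. Hence $\pi_l\in\mathcal{O}_j$ for large
  $l$.

  Define $\mathcal{O}_j'$ in the same way with $X+D$ in place of
  $X$. The homeomorphism $(K,X,D)\mapsto(K,X+D,-D)$ exchanges the roles
  of the two pairs and preserves $H(D_0)$. So $\mathcal{O}_j'$ is open
  and dense too. By Baire's theorem, some $\pi$ belongs to all the sets
  $\mathcal{O}_j$ and $\mathcal{O}_j'$. Under this law, $D_0$ is almost
  surely a function of $(K,X)$ and a function of $(K,Y)$.
\end{proof}

We now reach the main result.

\begin{theorem}
  \label{theoMain}
  For $X,Y\in\F$, the following conditions are equivalent:
  \begin{enumerate}
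  \item[(a)] $X$ and $Y$ are dyadically congruent;
  \item[(b)] $X$ and $Y$ are congruent;
  \item[(c)] $X$ and $Y$ are isomorphic and $h_\lambda(X)=h_\lambda(Y)$.
  \end{enumerate}
  If $X$ and $Y$ are B-processes then these conditions are equivalent
  to the equality $h_\lambda(X)=h_\lambda(Y)$ alone.
\end{theorem}
\begin{proof}
  Condition (a) implies (b), which implies (c) by Proposition
  \ref{propInv}. It remains to derive (a) when the rates are equal and
  the processes are either isomorphic or both B-processes.

  We first reduce to values in $[0,1)$. The process $\floor{X}$ is
  ergodic and has finite entropy. By Theorem \ref{theoKrieger}, it is
  isomorphic to a process $Z$ with values in $\{0,\dots,2^p-1\}$ for
  some $p$. The real process $X-\floor{X}+Z$ has integer part $Z$, so
  it is dyadically congruent to $X$. It takes values in $[0,2^p)$. We
  treat $Y$ likewise, with a common $p$, and divide both processes by
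  $2^p$. Division lowers both rates by $p\log2$ and does not affect
  dyadic congruence. So we may assume that $X_0,Y_0\in[0,1)$.

  If $X$ and $Y$ are B-processes, let $K$ be constant. If they are
  isomorphic, realize them as codes of each other. By Theorems
  \ref{theoAustin} and \ref{theoKrieger}, they are then isomorphic to
  an independent pair $(K,B)$ with $K$ finite-valued and $B$
  memoryless. In both cases, $X$ and $Y$ are B-processes over $K$, and
  $K$ is a code of each of them.

  Factorizing the joint density of $(K,X)_{1:n}$ in two ways gives
  \begin{align*}
    h(K)+h_\lambda(X|K)=h_\lambda(X)+h(K|X)=h_\lambda(X),
  \end{align*}
  and likewise for $Y$. So the conditional rates are equal and finite,
  and Theorem \ref{theoRelative} applies. In the joining that it
  provides, $K$ is still a code of $X$ and of $Y$, since this depends
  only on the laws of the two pairs. Hence $X$ and $Y$ are codes of
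  each other. The real difference $Y_0-X_0$ equals $D_0$ or $D_0-1$. It
  is therefore dyadic and has entropy at most $H(D_0)+\log2$.
\end{proof}
\noindent
\emph{Remark:} The proof for B-processes uses neither Theorem
\ref{theoOrn} nor Theorem \ref{theoAustin}.

\section{Applications}
\label{secAppl}

In this section we show that each congruence class contains a
finite-alphabet process with added noise. This allows us to transfer
further theorems from finite alphabets to differential entropy. All
sums are now real.

\subsection{Finite alphabet plus white noise}

If $K$ takes finitely many integer values and $U$ is an independent
uniform noise then, for a bin width $\Delta>0$,
\begin{align}
  \label{Dithered}
  h_\lambda(\Delta(K+U))=h(K)+\log\Delta.
\end{align}
For such processes, the fixed-bin approximation of Feutrill and Roughan
\cite{FR} is exact. Up to congruence, there are no other processes.

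\begin{theorem}
  \label{theoStructure}
  Let $X\in\F$. Let $\Delta>0$ and an integer $M$ satisfy
  $\Delta<e^{h_\lambda(X)}<M\Delta$. Then $X$ is dyadically congruent
  to $\Delta(K+U)$, where $K$ is an ergodic process over
  $\{0,\dots,M-1\}$ and $U$ is an independent uniform noise.
\end{theorem}
\begin{proof}
  Put $a:=h_\lambda(X)-\log\Delta\in(0,\log M)$. The Kolmogorov-Sinai
  entropy of $X$ is infinite. Indeed, after the reduction to $[0,1)$ in
  the proof of Theorem \ref{theoMain}, Lemma \ref{lemQuant}(a) gives
  $h(X^l)\to\infty$.

  By Theorem \ref{theoAustin}, $X$ is isomorphic to an independent pair
  $(A,B)$, where $A$ has entropy $a'<a$ and $B$ is memoryless,
  necessarily of infinite entropy. By Theorem \ref{theoOrn}, $B$ is
  isomorphic to an independent pair $(B',U)$, where $B'$ is
  finite-valued and memoryless of entropy $a-a'$, and $U$ is a uniform
  noise. The pair $(A,B')$ is ergodic and has entropy $a\in(0,\log M)$.
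  By Theorem \ref{theoKrieger}, it is isomorphic to a process $K$ over
  $\{0,\dots,M-1\}$.

  Thus $\Delta(K+U)$ is isomorphic to $X$, and by (\ref{Dithered}) it
  has the same differential entropy rate. Theorem \ref{theoMain}
  completes the proof.
\end{proof}
\noindent
\emph{Remark:} The construction of $K$ works for every ergodic process
of infinite entropy and every $a>0$. So the congruence classes in $\F$
correspond bijectively to pairs consisting of an isomorphism class of
ergodic processes of infinite entropy and a real number.

\medskip
Here are the counterparts of the theorems of Krieger and Sinai. The
first one identifies $e^{h_\lambda}$ as the length per sample needed to
store a source by a lossless stationary code that preserves volume.

\begin{theorem}
  \label{theoKS}
  Let $X\in\F$.
  \begin{enumerate}
  \item[(a)] Process $X$ is congruent to a process with values in
    $[0,L)$ if and only if either $h_\lambda(X)<\log L$, or
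    $h_\lambda(X)=\log L$ and $X$ is a B-process.
  \item[(b)] A B-process $Y\in\F$ can be realized as a code of $X$ with
    $H(Y_0-X_0)<\infty$ if and only if $h_\lambda(Y)\le h_\lambda(X)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) A process with values in $[0,L)$ has rate at most $\log L$, with
  equality only for the memoryless uniform process. Together with
  Theorem \ref{theoMain}, this settles the case
  $h_\lambda(X)\ge\log L$. Otherwise we apply Theorem
  \ref{theoStructure} with $\Delta=L/M$ and $M$ large.

  (b) If $Y$ is such a code then Lemma \ref{lemBalance} gives
  $h_\lambda(Y)=h_\lambda(X)-h(Y-X|Y)\le h_\lambda(X)$. Conversely,
  take $\Delta<e^{h_\lambda(Y)}$ and let $\Delta(K+U)$ be congruent to
  $X$. By Theorem \ref{theoSinai}, $K$ has a memoryless code $B$ with
  finitely many integer values and entropy $h_\lambda(Y)-\log\Delta$.
  Then $\Delta(B+U)$ is a code of $\Delta(K+U)$ with a finite-valued
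  displacement. It is congruent to $Y$ by (\ref{Dithered}) and Theorem
  \ref{theoMain}. We compose the three codes.
\end{proof}

\subsection{Estimable invariants}

Let $\F_2$ be the class of processes in $\F$ with finite variance. It
was shown in \cite[Section 5.2]{Deb} that the NPD density with a
Gaussian reference measure yields a strongly consistent estimator of
$h_\lambda$ on $\F_2$. We prove a converse.

\begin{theorem}
  \label{theoObservable}
  Let $J$ be a real function on the laws of processes in $\F_2$ that
  takes equal values on congruent processes. There exist measurable
  functions $\hat J_n$ with $\hat J_n(X_{1:n})\to J(X)$ a.s.\ for every
  $X\in\F_2$ if and only if $J$ is a continuous function of
  $h_\lambda$.
\end{theorem}
\begin{proof}
  Sufficiency follows from the quoted result of \cite{Deb}. For
  necessity, we may assume that $J$ and $\hat J_n$ are uniformly
  bounded, by composing them with the arctangent. Fix $\Delta>0$. For
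  an ergodic $K$ with finitely many integer values, put
  \begin{align*}
    J^\Delta(K):=J(\Delta(K+U)),\qquad
    \hat J_n^\Delta(k):=\int_{[0,1)^n}\hat J_n(\Delta(k+u))\,du,
  \end{align*}
  where $U$ is an independent uniform noise. By Fubini's theorem and
  dominated convergence, $\hat J_n^\Delta(K_{1:n})\to J^\Delta(K)$
  almost surely. If $K$ and $K'$ are isomorphic then $\Delta(K+U)$ and
  $\Delta(K'+U)$ are congruent, so $J^\Delta(K)=J^\Delta(K')$.

  By Theorem \ref{theoOW}, $J^\Delta(K)=\varphi_\Delta(h(K))$ for a
  continuous function $\varphi_\Delta$. Theorem \ref{theoStructure} and
  (\ref{Dithered}) now give
  \begin{align*}
    J(X)=\varphi_\Delta(h_\lambda(X)-\log\Delta)
    \quad\text{whenever } h_\lambda(X)>\log\Delta.
  \end{align*}
  Since $\Delta$ can be arbitrarily small, $J$ is a continuous function
  of $h_\lambda$.
\end{proof}

\section{Examples}
\label{secExamples}

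In this section we return to the reference measures and the Gaussian
sources of \cite{Deb}. We also show that the entropy condition in the
definition of congruence cannot be omitted.

\subsection{Finite reference measures and quantization levels}

Let $\mu$ and $\nu$ be finite non-atomic measures on standard Borel
spaces. As in \cite{Deb}, let $\mathbb{E}(\mu)$ be the class of ergodic
sources that have finite-dimensional densities and a finite entropy
rate $h_\mu$ with respect to $\mu$. Call an isomorphism between
$X\in\mathbb{E}(\mu)$ and $Y\in\mathbb{E}(\nu)$
\emph{reference-preserving} if
\begin{align*}
  Y_i=\phi_{D_i}(X_i),
\end{align*}
where $D$ is a code of $X$ with $H(D_0)<\infty$, and each $\phi_d$ is a
fixed bijection between measurable subsets of the two alphabets that
carries $\mu$ to $\nu$.

\begin{proposition}
  \label{propReference}
  Sources $X\in\mathbb{E}(\mu)$ and $Y\in\mathbb{E}(\nu)$ admit a
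  reference-preserving isomorphism if and only if they are isomorphic
  and $h_\mu(X)=h_\nu(Y)$. For B-processes, equality of the rates
  suffices.
\end{proposition}
\begin{proof}
  Necessity follows by the proof of Lemma \ref{lemBalance}, with the
  maps $\phi_d$ in place of translations. For sufficiency, each
  alphabet is isomorphic modulo null sets to a bounded interval with
  the Lebesgue measure. This identification preserves the rates and
  maps both classes into $\F$. We apply Theorem \ref{theoMain} and pull
  the translations back to the alphabets.
\end{proof}

In particular, let $\mu$ and $\nu$ be probability measures and let the
sources be memoryless with marginals $P_1$ and $Q_1$. Then they admit a
reference-preserving isomorphism exactly when
$\KL(P_1\|\mu)=\KL(Q_1\|\nu)$. So the Kullback-Leibler divergence, when
finite, is a complete invariant.

Now let $\mu$ be the Lebesgue measure on $[0,1)$ with the dyadic
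partitions. Following \cite[Section 5.1]{Deb}, call a level $q$
sufficient for $X$ if the conditional density satisfies
\begin{align*}
  p(X_0|X_{<0})=2^qP(X_0^q|X_{<0})\quad\text{a.s.}
\end{align*}
In general no finite level is sufficient, even for memoryless
sources. This changes once recoding is allowed.

\begin{proposition}
  Let $X\in\mathbb{E}(\mu)$ and $\rho:=-h_\mu(X)/\log2$. Every integer
  $q>\rho$ is a sufficient level for some process in $\mathbb{E}(\mu)$
  congruent to $X$. No integer $q<\rho$ is.
\end{proposition}
\noindent
\emph{Remark:} So the minimal sufficient level in the congruence class
is $\lceil\rho\rceil$ whenever $\rho$ is not an integer.
\begin{proof}
  If $\rho=0$ then $X$ is a uniform noise and every level is
  sufficient. If $0<\rho<q$, we apply Theorem \ref{theoStructure} with
  $\Delta=2^{-q}$ and $M=2^q$. The conditional density of
  $\Delta(K+U)$ is constant on the bins of level $q$. Conversely, if
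  level $q$ is sufficient for a congruent process $Y$ then
  $p(Y_0|Y_{<0})\le2^q$. By Barron's formula \cite{Barron},
  $h_\mu(X)=h_\mu(Y)=\E[-\log p(Y_0|Y_{<0})]\ge-q\log2$.
\end{proof}

\subsection{Gaussian processes}

Let $X$ be a purely non-deterministic stationary Gaussian process with
one-step prediction variance $\sigma^2>0$. This covers the fractional
Gaussian noise and the ARFIMA processes that motivated
\cite{FR,Deb}. By the Wold decomposition, $X$ is a B-process, and
$h_\lambda(X)=\log(\sigma\sqrt{2\pi e})$. Theorem \ref{theoMain}
specializes as follows.

\begin{proposition}
  Process $X$ is dyadically congruent to the memoryless process that is
  uniform on $[0,\sigma\sqrt{2\pi e})$. Two such Gaussian processes are
  congruent if and only if their one-step prediction variances are
  equal.
\end{proposition}

\subsection{Displacements of infinite entropy}

It is not enough to require that the displacement be countably valued.

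\begin{proposition}
  The memoryless uniform processes on $[0,2)$ and on $[0,1)$, whose
  rates are $\log 2$ and $0$, admit an isomorphism with dyadic
  displacements.
\end{proposition}
\begin{proof}
  Write the first process as $X_i=\sum_{k\ge0}b_{i,k}2^{-k}$, with
  independent fair bits $b_{i,k}$. We keep the row $k=1$ unchanged. Let
  $E_j$ be the set of times $i$ with $b_{i,1}=\dots=b_{i+j-1,1}=1$, so
  that $E_0=\mathbb{Z}$. Consider the sets of sites
  \begin{align*}
    R_{-1}:=\mathbb{Z}\times\{0\},\qquad
    R_j:=E_j\times\{2^j+1,\dots,2^{j+1}\},\quad j\ge0.
  \end{align*}
  They are disjoint, avoid row $1$, and are determined by it. Each has
  on average one site per unit of time.

  We match $R_{j-1}$ with $R_j$ as follows. For $t=0,1,-1,2,\dots$ in
  turn, and for every $i$, match as many free sites of $R_{j-1}$ at
  time $i$ as possible with free sites of $R_j$ at time $i+t$, lowest
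  sites first. In the end, free sites cannot remain in both sets. Their
  mean numbers per unit of time are equal, so by ergodicity none remain
  almost surely.

  Now move the bit at each site of $R_{j-1}$ to its partner in $R_j$,
  for all $j\ge0$ simultaneously. This stationary code is
  invertible. It empties row $0$ and leaves independent fair bits in
  the rows $k\ge1$. Since $\sum_jP(0\in E_j)<\infty$, it changes only
  finitely many digits of $X_0$ almost surely.
\end{proof}

\section{Conclusion}
\label{secConcl}

The universal densities of \cite{Deb} show that a finite reference
measure can replace a finite alphabet in entropy estimation. We have
shown that a non-atomic reference measure can replace it in stationary
coding as well. Requiring codes to preserve this measure adds exactly
one invariant to the isomorphism class, namely the differential entropy
rate. Each source with a finite rate is a recoded finite-alphabet
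source with independent noise added.

Several questions remain. Our codes come from a category argument and
may depend on the entire past and future. We do not know whether
congruences between memoryless sources can be made finitary, so that
each displacement is determined by finitely many digits of finitely
many samples. We also do not know the least possible value of
$H(Y_0-X_0)$, even between Gaussian and uniform white noise. Finally,
we have not treated reference measures with atoms of unequal masses. A
reference-preserving code must then keep the mass of the atom at each
time, so the classification would have to be relative to this sequence
of masses.

\end{document}
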